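# Analytic Calculi for Bilateralist Judgments beyond Monadicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite monadic partial non-deterministic matrices are known to have finite analytic two-dimensional Hilbert-style calculi. We replace monadicity by a necessary and sufficient condition. Consider a finite matrix, over a finite signature, with at least one valuation. We show that it has a finite analytic axiomatization if and only if it has any finite axiomatization, if and only if it has the same entailment relation as one of its *tolerant powers*. In fact, every finite axiomatization of such a matrix is already analytic, with respect to a computable finite set of formulas that may involve several variables. It therefore supports proof search in exponential time, and in polynomial time when none of its rules branches.

**Keywords:** Bilateralism · Non-deterministic matrices · Analyticity · Finite axiomatizability

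## 1 Introduction

For a bilateralist, rejecting a sentence is different from failing to accept it. Two-dimensional consequence [3] records this difference by keeping track of the two attitudes separately. Its semantics is given by matrices with designated and anti-designated values, whose connectives may be non-deterministic [1] and partial [2]. A Hilbert-style rule, however, can only mention attitudes towards formulas. The difficulty in axiomatizing a matrix is that these attitudes need not reveal the underlying truth-values.

The usual remedy is *monadicity*, which requires any two values to be told apart by a one-variable formula. Greati, Marcelino and Marcos [9], extending the one-dimensional results of [4, 14], proved that every finite monadic two-dimensional matrix has a finite *analytic* calculus. This means that proofs need only the subformulas of the goal and the results of substituting them into finitely many fixed formulas.

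Less is known without monadicity. In one dimension, finite deterministic matrices have finite multiple-conclusion axiomatizations [15, Theorem 19.12], whereas some finite non-deterministic matrices have none [10, 14]. Caleiro, Marcelino and Rivieccio [5] characterized the finitely based one-dimensional logics through ultraproducts of their models and non-models, but this criterion does not bound the formulas needed in proofs. Analytic calculi can also be obtained by adding connectives [14] or a dimension [10], at the price of changing the relation being axiomatized. Monadicity itself is undecidable [7].

Here we determine exactly which finite matrices have a finite analytic calculus, in the sense of [9]. We assume a finite signature and exclude only the degenerate matrices that have no valuation. We prove that *every finite axiomatization of such a matrix is analytic*. We also prove that a finite axiomatization exists precisely when the matrix is equivalent to one of its tolerant powers, which are finite matrices whose valuations may err in one coordinate at each formula. Finally, we give a decidable sufficient condition that is strictly weaker than monadicity. The fixed formulas may have several variables, as the definition in [9] permits, and we show that this cannot be avoided.

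Tolerant powers come from the work of Larose, Loten and Tardif [12] on finite duality of relational structures, and we use their idea of deleting one constraint at a time. The obstacle in our setting is that a valuation must cover an infinite language, and a proof may use arbitrarily deep formulas. Our main lemma handles all formulas outside the goal by means of a single finite deterministic matrix. Its proof uses Ramsey's theorem and a probabilistic refinement process inspired by Keisler's construction of smooth extensions of measures [11]. The link between analyticity and the extension of partial models is familiar from the study of local theories [8].

Section 2 fixes the terminology. Section 3 contains the axiomatization results, and Section 4 applies them to proof search. Section 5 discusses their limits. The main lemma is proved in Appendix A.

## 2 Preliminaries

### 2.1 Languages

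We fix a **finite** signature $\Sigma$, whose arities are at most $\rho$, and let $L$ be the algebra of formulas over $P=\{p_1,p_2,\dots\}$. A *compound* is a formula that is not a variable. Subformulas are collected by $\mathrm{sub}$.

For a subset $X$ of any $\Sigma$-algebra, put $\langle X\rangle_0=X$. Let $\langle X\rangle_{d+1}$ consist of $\langle X\rangle_d$ and the results of applying one connective to its members. For $n\ge1$, the finite set
$$T_n=\langle\{p_1,\dots,p_n\}\rangle_n$$
consists of the formulas of depth at most $n$ in $p_1,\dots,p_n$. Given $\Psi,S\subseteq L$, we write
$$\Psi[S]=S\cup\{\sigma(A)\mid A\in\Psi,\ \sigma:P\to S\}.$$

### 2.2 Two-dimensional statements

Let $\mathsf Y$ and $\mathsf N$ stand for acceptance and rejection. A *statement* (a B-statement in [9]) is a tuple
$$\mathfrak s=(\Gamma_{\mathsf Y},\Gamma_{\mathsf N};\Delta_{\mathsf Y},\Delta_{\mathsf N})$$
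of sets of formulas. The *antecedent* $(\Gamma_{\mathsf Y},\Gamma_{\mathsf N})$ lists accepted and rejected formulas. The *succedent* $(\Delta_{\mathsf Y},\Delta_{\mathsf N})$ lists non-accepted and non-rejected ones.

A *colour* is a subset of $\{\mathsf Y,\mathsf N\}$, and a *colouring* assigns colours to the members of a set. A colouring $c$, defined at least on the formulas of $\mathfrak s$, *refutes* $\mathfrak s$ if, for each $\alpha\in\{\mathsf Y,\mathsf N\}$,
$$\alpha\in c(A)\ \text{ for all }A\in\Gamma_\alpha,\qquad \alpha\notin c(A)\ \text{ for all }A\in\Delta_\alpha .$$
A colouring $g$ of $X\subseteq L$ determines a statement $\mathfrak r_g$, with $\Gamma_\alpha=\{A\in X\mid\alpha\in g(A)\}$ and $\Delta_\alpha=X\setminus\Gamma_\alpha$. The only colouring of $X$ that refutes $\mathfrak r_g$ is $g$.

### 2.3 Two-dimensional non-deterministic matrices

A *matrix* $\mathbb M$ (a partial non-deterministic B-matrix in [9]) consists of a set $V$ of values, a colouring $\chi$ of $V$, and a map $f_{\mathbb M}:V^\ell\to\mathcal P(V)$ for each $\ell$-ary connective $f$. The colour of a value says whether it is designated and whether it is anti-designated. The matrix is *finite* if $V$ is finite, and *deterministic* if each $f_{\mathbb M}(\bar x)$ has at most one element. A non-empty $W\subseteq V$ is *total* if $f_{\mathbb M}(\bar x)\cap W\ne\varnothing$ for all $f$ and all $\bar x$ in $W$. The matrix is total if $V$ is.

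A map $h$ from formulas to values *respects* the compound $f(A_1,\dots,A_\ell)$ if
$$h(f(A_1,\dots,A_\ell))\in f_{\mathbb M}(h(A_1),\dots,h(A_\ell)).$$
A *valuation* is a map $L\to V$ that respects all compounds. Its range is total, and its composition with a substitution is again a valuation. Recursion on formulas gives the usual extension property [2]:

> **(E)** Let $X$ be closed under subformulas. A map $X\to V$ that respects the compounds of $X$ and takes its values in a total set extends to a valuation.

A valuation $v$ *realizes* the colouring $\chi\circ v$ and its restrictions. A statement *holds* in $\mathbb M$ if no realizable colouring refutes it. Two matrices are *equivalent* if the same statements hold in them. Considering the statements $\mathfrak r_g$ shows that equivalent matrices realize the same colourings. If $\mathbb M$ is finite, compactness of $V^L$ shows that every statement that holds has a finite part that holds.

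We call $\mathbb M$ *non-degenerate* if it has a valuation, that is, if the empty statement does not hold in it. It is *monadic* if for all distinct $x,y\in V$ there are a formula $D(p)$ and an attitude $\alpha$ such that $\alpha\in\chi(v(D))$ for all valuations with $v(p)=x$ and $\alpha\notin\chi(v(D))$ for all valuations with $v(p)=y$, or vice versa.

### 2.4 Calculi

A *rule* is a finite statement, and a *calculus* is a set of rules. The *instances* of a rule are its images under substitutions.

A *derivation* is a finite tree labelled with pairs $(\Phi_{\mathsf Y},\Phi_{\mathsf N})$ of sets of formulas, or with $\star$. Each inner node is expanded by an instance whose antecedent is contained, componentwise, in its label. The node has one child for each $\alpha$ and each $A$ in the component $\Delta_\alpha$ of that instance, obtained by adding $A$ to $\Phi_\alpha$. If the succedent is empty, its only child is a leaf labelled $\star$.

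Given a statement $\mathfrak s$, a leaf is *closed* if it is labelled $\star$ or some $\Phi_\alpha$ meets the component $\Delta_\alpha$ of $\mathfrak s$. A *proof* of $\mathfrak s$ is a derivation whose root label is contained in the antecedent of $\mathfrak s$ and whose leaves are closed. The proof is *$\Psi$-analytic* if all its formulas lie in $\Psi[\mathrm{sub}(\mathfrak s)]$.

A calculus is $\Psi$-analytic if each provable statement has a $\Psi$-analytic proof, and *analytic* if this is so for some finite $\Psi$. It is *sound* for $\mathbb M$ if all provable statements hold in $\mathbb M$. It *axiomatizes* $\mathbb M$ if the converse is also true.

We record a standard fact.

**Lemma 1.** *Let $I$ be a set of rule instances, and let $X\subseteq L$ contain the formulas of $I$ and of $\mathfrak s$. Then $\mathfrak s$ has a proof using only instances from $I$ iff every colouring of $X$ that refutes $\mathfrak s$ refutes a member of $I$.*

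*Proof.* Suppose that $c$ refutes $\mathfrak s$ but no member of $I$. In a purported proof, we can descend from the root through nodes such that $\alpha\in c(A)$ for all $\alpha$ and all $A\in\Phi_\alpha$. The leaf we reach is not closed.

For the converse, compactness of the space of colourings lets us assume that $\mathfrak s$ and $I$ are finite. Start from the antecedent of $\mathfrak s$. Keep expanding non-closed leaves by members of $I$ for which every child is $\star$ or has a strictly larger label. This process stops. If a non-closed leaf remained, the colouring $A\mapsto\{\alpha\mid A\in\Phi_\alpha\}$ given by its label would refute $\mathfrak s$ and no member of $I$. ∎

In particular, a calculus is sound for a matrix iff all its rules hold in that matrix.

## 3 Axiomatizing Finite Matrices

We begin with a sequence of calculi that needs no separators.

**Definition 1.** For a finite matrix $\mathbb M$ and $n\geq 1$, the calculus $\mathsf R_n$ consists of the rules $\mathfrak r_g$, where $g$ is a non-realizable colouring of $T_n$. A statement $\mathfrak s$ is *$n$-provable* if it has a proof using only instances $\sigma(\mathfrak r)$ with $\mathfrak r\in\mathsf R_n$ and $\sigma:P\to\mathrm{sub}(\mathfrak s)$.

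Each $\mathsf R_n$ is finite and sound, and it is computable from $\mathbb M$ by (E). A proof witnessing $n$-provability is $T_n$-analytic.

Our goal is to extract global information from a failure of $n$-provability. We use set-valued maps, in the spirit of the power set structure of Feder and Vardi [6].

**Definition 2.** A *simulation* of a matrix $\mathbb Q$ in $\mathbb M$ assigns to each value $q$ of $\mathbb Q$ a non-empty set $U(q)\subseteq V$ of values having the colour of $q$, so that
$$q\in f_{\mathbb Q}(q_1,\dots,q_\ell)\ \text{ and }\ x_i\in U(q_i)\text{ for all }i\quad\Longrightarrow\quad f_{\mathbb M}(\bar x)\cap U(q)\neq\varnothing .$$

Recursion on formulas gives a lifting property:

> **(L)** Let $U$ be a simulation, let $X\subseteq L$, and let $w:L\to V_{\mathbb Q}$ respect, in $\mathbb Q$, all compounds outside $X$. Any $h:X\to V$ with $h(A)\in U(w(A))$ for all $A\in X$ extends to a map $v:L\to V$ that respects all compounds outside $X$ and satisfies $v(A)\in U(w(A))$ for all $A$. In particular, $\chi\circ v=\chi_{\mathbb Q}\circ w$.

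**Definition 3.** Let $c$ be a colouring of a subset $S$ of a $\Sigma$-algebra. A *solution on* $X\subseteq S$ is a map $h:X\to V$ such that $\chi\circ h=c|_X$ and $h(f(\bar a))\in f_{\mathbb M}(h(\bar a))$ whenever $f(\bar a)$ and all entries of $\bar a$ lie in $X$.

For $k\geq1$, a *$k$-guide* for $(S,c)$ is a finite total deterministic matrix $\mathbb Q$ together with a map $\pi:S\to V_{\mathbb Q}$ having the following property. For each $X\subseteq S$ with $|X|\le k$, there are a simulation $U$ of $\mathbb Q$ in $\mathbb M$ and a solution $h$ on $X$ with $h(a)\in U(\pi(a))$ for all $a\in X$.

The simulation may vary with $X$, but $\mathbb Q$ and $\pi$ may not. Taking $X$ to be a singleton shows that $c=\chi_{\mathbb Q}\circ\pi$.

**Lemma 2.** *From a finite non-degenerate matrix $\mathbb M$ and $k\ge1$ one can compute $n$ with the following property. If a non-empty statement $\mathfrak s$ is not $n$-provable, then $\mathrm{sub}(\mathfrak s)$ has a colouring that refutes $\mathfrak s$ and has a $k$-guide.*

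The proof is in Appendix A. Its first consequence is that any finite set of sound rules can be replaced by analytic reasoning, even when $\mathbb M$ is not finitely axiomatizable.

**Theorem 1.** *From a finite non-degenerate matrix $\mathbb M$ and a finite calculus $\mathsf R$ sound for it, one can compute $n$ such that every $\mathsf R$-provable statement is $n$-provable.*

*Proof.* Choose $k\ge1$ with $|\mathrm{sub}(\mathfrak r)|\le k$ for all $\mathfrak r\in\mathsf R$, and take $n$ from Lemma 2. The empty statement is not $\mathsf R$-provable. So let $\mathfrak s$ be non-empty and not $n$-provable, and put $S=\mathrm{sub}(\mathfrak s)$. Let $c$ and $(\mathbb Q,\pi)$ be given by the lemma.

Extend $\pi$ to a map $w:L\to V_{\mathbb Q}$ respecting all compounds outside $S$. The colouring $c'=\chi_{\mathbb Q}\circ w$ extends $c$, so it refutes $\mathfrak s$. By Lemma 1, it suffices to show that $c'$ refutes no instance $\sigma(\mathfrak r)$ with $\mathfrak r\in\mathsf R$.

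Put $Z=\mathrm{sub}(\mathfrak r)$, and take the $U$ and $h$ that the guide provides for $X=\sigma(Z)\cap S$. Extend $h$ to $S$, choosing each new $h(A)$ in $U(\pi(A))$. By (L), extend it further to $v:L\to V$. Then $\chi\circ v=c'$.

The map $v\circ\sigma$ respects every compound $A\in Z$. If $\sigma(A)\notin S$, this is part of (L). Otherwise $\sigma(A)$ and its immediate subformulas lie in $X$, on which $h$ is a solution. Moreover, $v$ takes its values in $\bigcup_qU(q)$, which is total because $\mathbb Q$ is. By (E), the restriction of $c'\circ\sigma$ to $Z$ is realizable. Since $\mathfrak r$ holds in $\mathbb M$, the colouring $c'$ does not refute $\sigma(\mathfrak r)$. ∎

When the given calculus is complete, its rules need not be changed at all.

**Theorem 2.** *Every finite calculus $\mathsf R$ that axiomatizes a finite non-degenerate matrix $\mathbb M$ is $\Psi$-analytic, for a finite set $\Psi$ computable from $\mathbb M$ and $\mathsf R$.*

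*Proof.* Take $n$ from Theorem 1. Each rule of $\mathsf R_n$ holds in $\mathbb M$, so we can find an $\mathsf R$-proof of it by enumeration. Let $\Psi$ consist of $T_n$ and the formulas in these finitely many proofs.

Let $\mathfrak s$ be $\mathsf R$-provable, put $S=\mathrm{sub}(\mathfrak s)$, and let $c$ be a colouring of $\Psi[S]$ refuting $\mathfrak s$. By Theorem 1 and Lemma 1, $c$ refutes some $\sigma(\mathfrak r)$ with $\mathfrak r\in\mathsf R_n$ and $\sigma:P\to S$. The colouring $c\circ\sigma$ of $\Psi$ then refutes $\mathfrak r$, and hence refutes an instance $\mathfrak r'$ used in the chosen proof of $\mathfrak r$. Thus $c$ refutes $\sigma(\mathfrak r')$, an instance of a rule of $\mathsf R$ whose formulas lie in $\Psi[S]$. Lemma 1 yields a $\Psi$-analytic $\mathsf R$-proof of $\mathfrak s$. ∎

We turn to the semantic criterion. The next construction combines the one-tolerant powers of [12] with the restriction to equally designated values used in strict products [13].

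**Definition 4.** For $m\ge2$, the values of the *tolerant power* $\mathbb M^{[m]}$ are the tuples in $V^m$ whose coordinates all have the same colour, which is also the colour of the tuple. We put $\mathbf y\in f_{\mathbb M^{[m]}}(\mathbf x_1,\dots,\mathbf x_\ell)$ iff
$$\mathbf y(i)\in f_{\mathbb M}(\mathbf x_1(i),\dots,\mathbf x_\ell(i))\quad\text{for all but at most one }i\le m.$$

**Theorem 3.** *For a finite non-degenerate matrix $\mathbb M$, the following are equivalent:*

1. *$\mathbb M$ has a finite axiomatization;*
2. *$\mathbb M$ has a finite analytic axiomatization;*
3. *for some $n$, the calculus $\mathsf R_n$ axiomatizes $\mathbb M$ and is $T_n$-analytic;*
4. *for some $m\geq 2$, the matrices $\mathbb M$ and $\mathbb M^{[m]}$ are equivalent.*

*Proof.* The implications (3)⇒(2)⇒(1) are immediate. We prove (1)⇒(4)⇒(3).

**(1)⇒(4).** Let $\mathsf R$ be a finite axiomatization. Choose $m\ge 2$ larger than the size of $\langle\mathrm{sub}(\mathfrak r)\rangle_{|V|}$ for every $\mathfrak r\in\mathsf R$. Each valuation $v$ of $\mathbb M$ gives a valuation $(v,\dots,v)$ of $\mathbb M^{[m]}$, so whatever holds in $\mathbb M^{[m]}$ holds in $\mathbb M$. For the converse, it suffices to show that each $\mathfrak r\in\mathsf R$ holds in $\mathbb M^{[m]}$.

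Let $(u_1,\dots,u_m)$ be a valuation of $\mathbb M^{[m]}$, and put $Z=\mathrm{sub}(\mathfrak r)$, which is non-empty. At most one $u_i$ fails to respect any given compound. Hence some $u_i$ respects all compounds in $\langle Z\rangle_{|V|}$. The increasing chain of non-empty sets $u_i(\langle Z\rangle_d)$, for $0\le d\le|V|$, has two equal consecutive terms, and their common value is a total set. By (E), $u_i|_Z$ extends to a valuation of $\mathbb M$. So $\chi\circ u_i$ does not refute $\mathfrak r$.

**(4)⇒(3).** Take $n$ from Lemma 2 for $k=m(\rho+1)$. It suffices to show that every finite statement $\mathfrak s$ that holds in $\mathbb M$ is $n$-provable. Such a statement is non-empty. If it is not $n$-provable, we obtain a colouring $c$ of $S=\mathrm{sub}(\mathfrak s)$ refuting $\mathfrak s$, with a $k$-guide $(\mathbb Q,\pi)$. We reach a contradiction by showing that $c$ is realizable.

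Choose distinct variables $p_A$, for $A\in S$, a further variable $p_*$, and a value $q_*$ of $\mathbb Q$. For a set $E$ of compounds of $S$ and for $A\in S$, define
$$A^E=\begin{cases}f(A_1^E,\dots,A_\ell^E)&\text{if }A=f(A_1,\dots,A_\ell)\in E,\\ p_A&\text{otherwise.}\end{cases}$$
The map $A\mapsto A^E$ is injective. Its image $S^E$ is closed under subformulas, and the compounds of $S^E$ are the $A^E$ with $A\in E$. Let $w_E:L\to V_{\mathbb Q}$ be the map that sends $A^E$ to $\pi(A)$, sends the variables outside $S^E$ to $q_*$, and respects the compounds outside $S^E$. We prove by induction on $|E|$ that
$$c_E=\chi_{\mathbb Q}\circ w_E\ \text{ is realizable in }\mathbb M.$$

Suppose first that $|E|<m$. Let $X$ consist of the members of $E$ and their immediate subformulas, so that $|X|\le k$. Take $U$ and $h$ from the guide, and extend $h$ to $S$ with $h(A)\in U(\pi(A))$. The map $A^E\mapsto h(A)$ respects the compounds of $S^E$. By (L), it extends to a valuation realizing $c_E$.

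Now suppose that $E$ has distinct members $B_1,\dots,B_m$. Put $E_i=E\setminus\{B_i\}$, and let $v_i$ realize $c_{E_i}$. Define $e_i:L\to L$ by:

- $e_i(A^E)=A^{E_i}$ for $A\in S$;
- $e_i(p)=p_*$ for variables $p\notin S^E$;
- $e_i(f(D_1,\dots,D_\ell))=f(e_i(D_1),\dots,e_i(D_\ell))$ for compounds outside $S^E$.

We claim that $D\notin S^E$ implies $e_i(D)\notin S^{E_i}$, and argue by induction on $D$. This is clear for variables. Suppose that $D=f(D_1,\dots,D_\ell)\notin S^E$ but $e_i(D)=A^{E_i}$. Then $A=f(A_1,\dots,A_\ell)\in E_i$ and $e_i(D_j)=A_j^{E_i}$ for each $j$. The induction hypothesis gives $D_j\in S^E$, and injectivity gives $D_j=A_j^E$. Hence $D=A^E$, a contradiction.

By the claim and another induction on formulas, $w_{E_i}\circ e_i=w_E$. Also, the equation in the third clause holds for every compound other than $B_i^E$. Thus $u_i=v_i\circ e_i$ satisfies $\chi\circ u_i=c_E$ and respects every compound other than $B_i^E$. The formulas $B_i^E$ are distinct, so $(u_1,\dots,u_m)$ is a valuation of $\mathbb M^{[m]}$ realizing $c_E$. By (4), $c_E$ is realizable in $\mathbb M$. This completes the induction.

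Finally, let $E$ contain all compounds of $S$. Then $A\mapsto A^E$ is the restriction of a substitution $\tau$. If $v$ realizes $c_E$, then $v\circ\tau$ realizes $c$. ∎

**Example 1.** Condition (4) quickly recovers a known negative result from [14], reproduced in [10, Example 1]. Take $V=\{t,a,b\}$, with only $t$ designated and nothing anti-designated. Take unary connectives with $f_{\mathbb M}(a)=\{a\}$, $g_{\mathbb M}(b)=\{t\}$, and all other entries equal to $V$. If neither $p$ nor $g(p)$ is accepted, then $p$ has value $a$, so no $f^j(p)$ is accepted.

In the total matrix $\mathbb M^{[m]}$, give $p$ and $g(p)$ the value $(a,\dots,a)$. Each application of $f$ may turn one more coordinate into $b$, so $f^{m+1}(p)$ may receive $(t,\dots,t)$. Thus (4) fails for every $m$.

We next give a sufficient condition that can be checked on the truth-tables. An *ambiguity* of $\mathbb M$ is a non-empty set $G$ of pairs of equally coloured values with the following property: for every connective $f$ and all $(x_1,y_1),\dots,(x_\ell,y_\ell)\in G$, some $(x,y)\in G$ has $x\in f_{\mathbb M}(\bar x)$ and $y\in f_{\mathbb M}(\bar y)$. Let $\mathbb M^{[2]}_G$ be obtained by restricting the values and outputs of $\mathbb M^{[2]}$ to $G$. We call $\mathbb M$ *tame* if $\mathbb M^{[2]}_G$ has a simulation in $\mathbb M$ for every ambiguity $G$. For finite matrices, tameness is decidable by exhaustive search.

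**Proposition 1.** *Let $\mathbb M$ be finite and non-degenerate. If $\mathbb M$ is tame, it satisfies the conditions of Theorem 3, with $n$ computable from $\mathbb M$. If $\mathbb M$ is monadic or deterministic, it is tame.*

*Proof.* Take $n$ from Lemma 2 for $k=\rho+1$, and keep the notation of the proof of (4)⇒(3). We must again show that $c$ is realizable. We prove by induction on $|E|$ that some valuation $v$ realizes $c_\varnothing$ and satisfies
$$v(p_A)\in f_{\mathbb M}(v(p_{A_1}),\dots,v(p_{A_\ell}))\quad\text{for all }A=f(A_1,\dots,A_\ell)\in E.\tag{1}$$

For $|E|\le1$, this follows from the guide and (L). Otherwise, choose distinct $B_1,B_2\in E$, and valuations $v_i$ that work for $E\setminus\{B_i\}$. The range $G$ of $u=(v_1,v_2)$ is an ambiguity. Moreover, $u$ is a valuation of $\mathbb M_G^{[2]}$ that satisfies (1) in that matrix. Let $U$ be a simulation of $\mathbb M_G^{[2]}$. By recursion on $A\in S$, choose $v(p_A)\in U(u(p_A))$ so that (1) holds. Then (L) extends this choice to a valuation realizing $c_\varnothing$.

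When $E$ contains all compounds of $S$, property (E) extends the map $A\mapsto v(p_A)$ to a valuation realizing $c$. This proves the first assertion.

Now let $G$ be an ambiguity. For $(x,y)\in G$, recursion inside $G$ gives two valuations with the same colouring that send $p$ to $x$ and to $y$. If $\mathbb M$ is monadic, this forces $x=y$, and $U(x,x)=\{x\}$ is a simulation.

If $\mathbb M$ is deterministic, $G$ is an algebra under the coordinatewise operations. The join $\approx$ of the kernels of its two projections is a congruence that preserves colours. Every output of a connective in $\mathbb M^{[2]}_G$ is $\approx$-related to the coordinatewise output. So we obtain a simulation by sending each pair to the set of first coordinates of its $\approx$-class. ∎

The next example shows that tameness reaches further entailment relations, and that one-variable formulas do not suffice in Theorem 2.

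**Example 2.** Let $V=\{a,b,0,1\}$, with only $1$ designated and only $0$ anti-designated. Interpret a unary $\circ$ and a binary $\#$ by
$$\circ x=\{0,1\},\qquad x\mathbin\#y=\begin{cases}\{1\}&\text{if }\{x,y\}=\{a,b\},\\ \{0\}&\text{otherwise.}\end{cases}$$
No ambiguity meets both $\{(a,a),(b,b)\}$ and $\{(a,b),(b,a)\}$, since $\#$ would then produce values of different colours. Each ambiguity therefore lies in the graph of an automorphism, either the identity or the exchange of $a$ and $b$. Hence $U(x,y)=\{x\}$ is a simulation. The matrix is tame, and so has a finite analytic axiomatization.

It is not equivalent to a finite deterministic matrix, because $\{\circ p,\circ\circ p,\dots\}$ has infinitely many realizable colourings.

Nor is any finite axiomatization $\mathsf R$ analytic with respect to a set $\Psi$ of one-variable formulas. Choose an odd $N\ge3$ exceeding $|\mathrm{sub}(\mathfrak r)|$ for all $\mathfrak r\in\mathsf R$. Let $\mathfrak s$ have as accepted formulas the *edges*
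$$p_1\mathbin\#p_2,\ \ p_2\mathbin\#p_3,\ \ \dots,\ \ p_N\mathbin\#p_1,$$
with its other components empty. It holds, since an odd cycle is not bipartite.

Let $u_i$ send all variables into $\{a,b\}$, alternating along the path left by deleting the $i$-th edge. Let it send the edges to $1$ and all other compounds to $0$. The maps $u_i$ have a common colouring $c$, which refutes $\mathfrak s$. Put $X=\mathrm{sub}(\Psi[\mathrm{sub}(\mathfrak s)])$. A $\#$-compound of $X$ that is not an edge has equal arguments or a compound argument. So $u_i$ respects all compounds of $X$ except the $i$-th edge.

For an instance $\sigma(\mathfrak r)$ with formulas in $X$, the set $\sigma(\mathrm{sub}(\mathfrak r))$ misses some edge, say the $i$-th. Applying (E) to $u_i\circ\sigma$ on $\mathrm{sub}(\mathfrak r)$ shows that $c$ does not refute the instance. By Lemma 1, $\mathfrak s$ has no $\Psi$-analytic proof.

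Every finite monadic matrix has a finite axiomatization that is analytic with respect to one-variable formulas [9, Theorems 1 and 2]. Hence our matrix is not equivalent to any finite monadic matrix.

## 4 Proof Search without Monadicity

The complexity results of [9] assume that the calculus is analytic. For axiomatizations of finite matrices, that assumption can now be dropped. Call a rule *non-branching* if $|\Delta_{\mathsf Y}|+|\Delta_{\mathsf N}|\le1$.

**Theorem 4.** *Fix a finite calculus $\mathsf R$ that axiomatizes a finite non-degenerate matrix. There is an algorithm that, given a finite statement, returns an $\mathsf R$-proof or reports that none exists, in time exponential in a polynomial of the input size. If all rules of $\mathsf R$ are non-branching, it runs in polynomial time.*

*Proof.* Fix $\Psi$ as in Theorem 2. Given $\mathfrak s$, the set $X=\Psi[\mathrm{sub}(\mathfrak s)]$ has polynomial size. An instance is determined by the images of the boundedly many formulas of its rule. Hence the instances with formulas in $X$ can be listed in polynomial time, by matching.

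Run on these instances the expansion from the proof of Lemma 1, which is essentially the algorithm of [9]. If all leaves close, we have a proof. Otherwise, Lemma 1 excludes a $\Psi$-analytic proof, and Theorem 2 then excludes any proof. The tree has bounded branching and height at most $2|X|+1$, and each node takes polynomial time. If no rule branches, the tree is a path. ∎

**Corollary 1.** *If a finite non-degenerate matrix has any finite axiomatization by non-branching rules, then its entailment relation on finite statements is decidable in polynomial time.*

The corresponding corollary in [9] requires monadicity, and concerns the particular calculus constructed there.

## 5 Conclusion

For finite non-degenerate matrices over finite signatures, the only obstacle to a finite analytic axiomatization is the absence of any finite axiomatization. Tolerant powers describe exactly when that obstacle occurs. The proofs of the theorems never use the fact that there are two attitudes. They apply equally to one-dimensional multiple-conclusion consequence, and to any finite number of dimensions.

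Our results do not make the recipe of [9] redundant. For monadic matrices it gives explicit rules and uses only one-variable separators. Our number $n$ is computable, but it is found by a search through first-order proofs, and we have no useful bound on it. Finding one is a natural next step. We also leave open whether the conditions of Theorem 3 are decidable, since tameness has only been shown to be sufficient for them.

## A Proof of the Main Lemma

Fix $\mathbb M$ and $k$. We consider first-order structures $(\mathbf A,S,c)$, where $\mathbf A$ is a $\Sigma$-algebra, $S$ is a non-empty subset, and $c$ is a colouring of $\mathbf A$ given by four unary predicates.

For $j\ge1$, let $\theta_j$ say that the structure has this form and that there is a solution on $\langle\{a_1,\dots,a_j\}\rangle_j$ for all $a_1,\dots,a_j\in S$. This is a first-order sentence. Indeed, the members of that set are named by finitely many terms, and the existence of a solution is a finite disjunction of quantifier-free conditions on those terms. Note that $\theta_{j+1}$ implies $\theta_j$. Put $\Theta=\{\theta_j\mid j\ge1\}$.

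**Lemma 3.** *In every $\aleph_0$-saturated model of $\Theta$, the pair $(S,c|_S)$ has a $k$-guide $(\mathbb Q,\pi)$ such that the fibres of $\pi$ are definable with parameters.*

*Proof.* Let $\mathbf B$ be the subalgebra generated by $S$, and let $H$ be the set of solutions on $\mathbf B$. It is a closed subset of the compact space $V^{\mathbf B}$. Compactness gives:

> **(∗)** An assignment of values to a finite tuple $\bar z$ from $S$ extends to a member of $H$ iff, for all $j$ and all $b_1,\dots,b_j\in S$, it extends to a solution on $\langle\{\bar z,b_1,\dots,b_j\}\rangle_j$.

In particular, $H\neq\varnothing$ by $\Theta$.

**Step 1: Random assignments.** For a finite tuple $\bar z$ from $S$, put $\Omega(\bar z)=\{h(\bar z)\mid h\in H\}$. For $\xi\in\Omega(\bar z)$ and $a\in S$, the set of values *available* for $a$ is
$$\lambda(a\mid\bar z,\xi)=\{h(a)\mid h\in H,\ h(\bar z)=\xi\}\neq\varnothing .$$
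Given a finite or infinite sequence of elements of $S$, assign values to its entries in order. Draw each value uniformly from those available given the earlier choices. For a finite tuple $\bar z$, this defines a probability distribution on $\Omega(\bar z)$, and these distributions are compatible with lengthening $\bar z$. For an infinite sequence, every outcome agrees with some $h\in H$, by compactness.

**Step 2: Cells.** Put $\varepsilon=1/(k+1)$. A *cell over* $\bar z$ is a pair $(D,\Lambda)$, where $D\subseteq S$ is definable with parameters $\bar z$ and $\Lambda:\Omega(\bar z)\to\mathcal P(V)$ satisfies
$$h(a)\in\Lambda(h(\bar z))\qquad\text{for all }a\in D\text{ and }h\in H.\tag{2}$$
Equivalently, $\lambda(a\mid\bar z,\xi)\subseteq\Lambda(\xi)$ for all $a\in D$ and all $\xi$. The *weight* of the cell is the expectation of $|\Lambda(\xi)|$. By ignoring the new coordinates, we regard a cell over $\bar z$ as a cell of the same weight over any extension of $\bar z$.

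Call $a\in D$ *typical* for the cell, over $\bar z$, if
$$\Pr\big[\lambda(a\mid\bar z,\xi)=\Lambda(\xi)\big]\ge1-\varepsilon .$$

*Claim. If a cell $(D,\Lambda)$ over $\bar z$ has no typical element, then $D$ is covered by finitely many cells over $\bar z$ whose weights are smaller by at least $\varepsilon$.*

Fix $a\in D$ and put $\Lambda_a(\xi)=\lambda(a\mid\bar z,\xi)$. This is always a subset of $\Lambda(\xi)$, and it is a proper subset with probability greater than $\varepsilon$. Its expected size is therefore smaller by at least $\varepsilon$.

Consider a pair $(\xi,x)$ with $\xi\in\Omega(\bar z)$ and $x\in V\setminus\Lambda_a(\xi)$. By (∗), there is $j$ such that $a$ satisfies the following first-order condition on $y\in S$:

> there are $b_1,\dots,b_j\in S$ such that no solution on $\langle\{\bar z,y,b_1,\dots,b_j\}\rangle_j$ sends $\bar z$ to $\xi$ and $y$ to $x$.

Every $y$ satisfying this condition has $x\notin\lambda(y\mid\bar z,\xi)$. The conjunction of these conditions, over the finitely many pairs $(\xi,x)$, defines a set $D_a\subseteq S$ that contains $a$ and makes $(D_a,\Lambda_a)$ a cell over $\bar z$.

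The sets $D_a$ cover $D$, and all the sets involved are definable over the same finite tuple. By $\aleph_0$-saturation, finitely many of them cover $D$. This proves the claim.

**Step 3: Refinement.** We maintain a tuple $\bar z$ and a finite queue of cells over it that cover $S$. Initially the tuple is empty, and the only cell has $D=S$ and $\Lambda$ constantly $V$. At each step, inspect the first cell in the queue.

- If it has a typical element over the current tuple, append such an element to the tuple and move the cell to the back.
- Otherwise, replace the cell by those given by the claim.

The queue is never empty, since $S\ne\varnothing$. Under replacement, the cells ever created form a finitely branching tree of height at most $|V|/\varepsilon$. This tree is finite, so there is a moment after which the queue only rotates.

From now on, let $\bar z$ be the tuple at that moment, and let $(D_1,\Lambda_1),\dots,(D_N,\Lambda_N)$ be the cells in the queue, regarded as cells over $\bar z$. Let $a_{i,r}$ be the element appended for the $i$-th cell in the $r$-th subsequent rotation. Assign values at random, as in Step 1, to the infinite sequence
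$$\bar z,\ \ a_{1,1},\dots,a_{N,1},\ \ a_{1,2},\dots,a_{N,2},\ \ \dots$$
and write $\xi$ for the values given to $\bar z$. By typicality, for all $i$ and $r$,
$$\Pr\big[\text{the set available at the draw for }a_{i,r}\text{ is }\Lambda_i(\xi)\big]\ge1-\varepsilon.\tag{3}$$

**Step 4: Homogeneous colours.** Let $A$ be a formula in $p_1,\dots,p_N$ with $d$ occurrences of variables. For $r_1<\dots<r_d$, let $A[\bar r]\in\mathbf B$ be the result of evaluating $A$ after replacing, for each $e\le d$, its $e$-th variable occurrence from the left, say of $p_i$, by $a_{i,r_e}$. When $d=0$, we use the empty tuple.

Enumerate these formulas and apply the infinite Ramsey theorem successively to the colourings $\bar r\mapsto c(A[\bar r])$. Diagonalizing gives an infinite set $I$ of indices such that, for each $A$, the colour $c(A[\bar r])$ has a constant value $c^*(A)$ on all increasing tuples from $I$ with sufficiently large entries. The set $I$ does not depend on the random assignment.

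For $h\in H$, let $U_h(A)$ be the set of $x\in V$ such that, for every bound, some increasing tuple $\bar r$ from $I$ with all entries above that bound has $h(A[\bar r])=x$. Since $V$ is finite, $U_h(A)$ is non-empty. All its members have colour $c^*(A)$. Furthermore,
$$x_j\in U_h(A_j)\text{ for all }j\le\ell\quad\Longrightarrow\quad f_{\mathbb M}(\bar x)\cap U_h(f(A_1,\dots,A_\ell))\ne\varnothing.\tag{4}$$
To see this, fix a bound. Above it, choose tuples $\bar r_1,\dots,\bar r_\ell$ from $I$, each entirely above the previous ones, with $h(A_j[\bar r_j])=x_j$. Their concatenation $\bar r$ satisfies $h(f(A_1,\dots,A_\ell)[\bar r])\in f_{\mathbb M}(\bar x)$. Some member of the finite set $f_{\mathbb M}(\bar x)$ arises in this way for arbitrarily large bounds, which proves (4).

**Step 5: Serving $k$ cells at once.** Fix $i\le N$. By (3) and the reverse Fatou lemma, with probability at least $1-\varepsilon$ there are infinitely many $r\in I$ for which the set available at $a_{i,r}$ is $\Lambda_i(\xi)$.

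An available value is drawn with conditional probability at least $1/|V|$. By the conditional Borel–Cantelli lemma, almost surely every value that is available at $a_{i,r}$ for infinitely many $r\in I$ is also drawn for infinitely many $r\in I$. Thus, with probability at least $1-\varepsilon$, every member of $\Lambda_i(\xi)$ is drawn at $a_{i,r}$ for infinitely many $r\in I$.

Let $J\subseteq\{1,\dots,N\}$ have at most $k$ members. Since $k\varepsilon<1$, some outcome has this property for all $i\in J$. Choose $h_J\in H$ agreeing with that outcome. Then $\Lambda_i(h_J(\bar z))\subseteq U_{h_J}(p_i)$ for $i\in J$. By (2),
$$h_J(a)\in U_{h_J}(p_i)\qquad\text{for all }i\in J\text{ and }a\in D_i.\tag{5}$$

**Step 6: The guide.** For a formula $A$ in $p_1,\dots,p_N$, let $[A]$ be the family $(U_{h_J}(A))_J$, indexed by the sets $J$ of Step 5. There are finitely many such families, and they are the values of $\mathbb Q$. Give $[A]$ the colour $c^*(A)$, which is determined by $[A]$. For each value $q$, choose $A_q$ with $[A_q]=q$, and put
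$$f_{\mathbb Q}(q_1,\dots,q_\ell)=\{[f(A_{q_1},\dots,A_{q_\ell})]\}.$$
This matrix is total and deterministic. By (4), projection onto any coordinate $J$ is a simulation of $\mathbb Q$ in $\mathbb M$.

For $a\in S$, let $i(a)$ be the least $i$ with $a\in D_i$, and put $\pi(a)=[p_{i(a)}]$. The fibres of $\pi$ are definable over $\bar z$. Given $X\subseteq S$ with $|X|\le k$, take $J=\{i(a)\mid a\in X\}$. By (5), the projection onto $J$ and the solution $h_J|_X$ satisfy Definition 3. ∎

**Proof of Lemma 2.** Consider a finite total deterministic matrix $\mathbb Q$ and first-order formulas $\delta_q(y,\bar z)$, one for each value $q$. Let $\gamma_{\mathbb Q,\delta}$ say that, for some $\bar z$, these formulas define on $S$ the fibres of a map $\pi$ such that $(\mathbb Q,\pi)$ is a $k$-guide. There are finitely many simulations of $\mathbb Q$, and finitely many assignments of values to $k$ elements. So $\gamma_{\mathbb Q,\delta}$ is a first-order sentence, computable from the data.

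Every model of $\Theta$ has an $\aleph_0$-saturated elementary extension. By Lemma 3, it therefore satisfies some $\gamma_{\mathbb Q,\delta}$. By first-order compactness, some $\theta_j$ implies a finite disjunction of these sentences. By the completeness theorem, such a $j$ can be found by enumerating first-order proofs. Put $n=(j+1)^2$.

Let $\mathfrak s$ be non-empty and not $n$-provable, and put $S=\mathrm{sub}(\mathfrak s)$. Lemma 1 gives a colouring $c$ of $L$ that refutes $\mathfrak s$ but no $\sigma(\mathfrak r)$ with $\mathfrak r\in\mathsf R_n$ and $\sigma:P\to S$. By the definition of $\mathsf R_n$,
$$(c\circ\sigma)|_{T_n}\text{ is realizable for every }\sigma:P\to S.\tag{6}$$
It remains to show that $(L,S,c)$ satisfies $\theta_j$, for then $(S,c|_S)$ has a $k$-guide.

Let $X\subseteq S$ have at most $j$ members, and put $Y=\langle X\rangle_j$. Call $A\in Y$ *inner* if it is a compound whose immediate subformulas all lie in $Y$. The other members of $Y$ belong to $X$. List them as $A_1,\dots,A_e$, with $e\le j$. Put $\widehat{A_i}=p_i$, and for inner $A=f(B_1,\dots,B_\ell)$ put $\widehat A=f(\widehat{B_1},\dots,\widehat{B_\ell})$.

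Consider a chain in $Y$ in which each term is an immediate subformula of the preceding one. It has at most $j$ terms in $X$. It also has at most $j$ consecutive terms outside $X$, because the least $d$ with $A\in\langle X\rangle_d$ decreases on passing from $A\notin X$ to an immediate subformula. So the chain has at most $j+j(j+1)<n$ terms. Hence $\widehat A\in T_n$ for all $A\in Y$.

Choose $\sigma:P\to S$ with $\sigma(p_i)=A_i$ for $i\le e$. Then $\sigma(\widehat A)=A$ for all $A\in Y$. By (6), some valuation $v$ realizes $c\circ\sigma$ on $T_n$, and $A\mapsto v(\widehat A)$ is a solution on $Y$. Thus $\theta_j$ holds. ∎
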